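# Critical Ratios for the Convergence of the ADAM Algorithm on Quadratic Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous-time version of ADAM depends on the rates $a$ and $b$ at which the gradients and the squared gradients are forgotten. Barakat and Bianchi proved its convergence when $b\le 4a$. We determine the exact admissible range of $b/a$ for strongly convex quadratic objectives, and find that it depends on the coordinate system. If the Hessian is diagonal, ADAM converges from every initial point when $b\le 8a$, and the constant 8 is optimal. This holds both for the differential equation and for the stochastic algorithm with decreasing stepsizes, with no boundedness assumption. For general Hessians, the optimal constant is 4: for every $b>4a$, the autonomous equation has a periodic orbit on some strongly convex quadratic, even with exact gradients. Hence, when $4a<b\le 8a$, a rotation of the objective can destroy global convergence.

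## 1. Introduction

Let $F(x)=\mathbb E f(x,\xi)$ be a function on $\mathbb R^d$, to be minimized from stochastic gradients. ADAM [11] moves along an average of the past gradients, divided coordinatewise by the square root of an average of their squares. Suppose that the two averages are refreshed at rates $a\gamma$ and $b\gamma$, where $\gamma$ is the stepsize. Barakat and Bianchi [1] showed that the iterates then follow an ordinary differential equation (ODE), whose solution approaches the critical points of $F$ provided that $b\le 4a$.

This condition comes from one particular Lyapunov function. It has no local meaning, since a nondegenerate minimizer is locally stable for all $a,b>0$. Huffman and Cohen [9] recently showed that the constant 4 cannot be improved uniformly over all smooth objectives, by constructing a potential that sustains a closed orbit. The simplest objectives leave no room for such a design, which suggests the following question.

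*For which ratios $b/a$ does ADAM minimize a strongly convex quadratic, and does the answer depend on the basis in which the quadratic is written?*

**Contributions**

- For diagonal Hessians, we prove global convergence for all $b\le 8a$, by means of a new explicit Lyapunov function.
- We show that 8 is optimal. If $b>8a$, ADAM fails on a one-dimensional quadratic from any nonzero initial point, once the regularization and the noise at the minimizer are small enough.
- For every $b>4a$, we show that the autonomous ODE has a periodic solution on some strongly convex quadratic.
- We prove the first two results for the stochastic algorithm with decreasing stepsizes as well. In the diagonal model, its iterates are almost surely bounded for all $a,b>0$.

Section 2 describes the algorithm and the model. The results are stated in Sections 3 and 4, and compared with the literature in Section 5. Sections 6 and 7 contain the proofs.

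**Notations.** Products $x\odot y$, squares $x^{\odot2}$, quotients and square roots of vectors are taken coordinatewise. We set $\mathcal Z_+=\mathbb R^d\times\mathbb R^d\times[0,\infty)^d$. For a function $y$ on $\mathbb T=\mathbb R/2\pi\mathbb Z$, we write $\langle y\rangle$ for its mean and $\hat y(n)=\langle ye^{-in\tau}\rangle$ for its Fourier coefficients. The constant $C$ may change from line to line.

## 2. The ADAM Algorithm

### 2.1. Algorithm

Fix $a,b,\varepsilon>0$. We use the decreasing stepsize algorithm of [1], with averaging parameters $1-a\gamma_n$ and $1-b\gamma_n$. Starting from $z_0=(x_0,0,0)$, it generates $z_n=(x_n,m_n,v_n)$ by
$$
\begin{aligned}
m_n&=m_{n-1}+a\gamma_n\big(\nabla f(x_{n-1},\xi_n)-m_{n-1}\big),\\
v_n&=v_{n-1}+b\gamma_n\big(\nabla f(x_{n-1},\xi_n)^{\odot2}-v_{n-1}\big),\\
x_n&=x_{n-1}-\gamma_n\frac{m_n/r_n}{\varepsilon+\sqrt{v_n/\bar r_n}},
\end{aligned}\tag{2.1}
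$$
where $r_n=1-\prod_{k\le n}(1-a\gamma_k)$ and $\bar r_n=1-\prod_{k\le n}(1-b\gamma_k)$ are the bias corrections.

### 2.2. Quadratic Model

Throughout, $F(x)=\frac12x^THx$ with $H$ symmetric positive definite. We set $S(x)=\mathbb E(\nabla f(x,\xi)^{\odot2})$.

**Assumption 2.1 (Diagonal model).** $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $S_i(x)=c_ix_i^2+\sigma_i^2$, where $\lambda_i,c_i>0$ and $\sigma_i\ge0$.

For a diagonal Hessian, this covers exact gradients ($c_i=\lambda_i^2$, $\sigma_i=0$) and centered additive noise. It also covers scalar linear regression with an independent centered residual. Under this assumption, we set $z^*=(0,0,\sigma^{\odot2})$.

## 3. Continuous-Time System

### 3.1. Ordinary Differential Equations

The continuous-time ADAM of [1] is the equation
$$
\dot x=-\frac{(1-e^{-at})^{-1}m}{\varepsilon+\sqrt{(1-e^{-bt})^{-1}v}},\qquad \dot m=a(\nabla F(x)-m),\qquad \dot v=b(S(x)-v),\tag{ODE}
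$$
with initial condition $(x_0,0,0)$. A solution is continuous on $[0,\infty)$ and satisfies the equation for $t>0$. Its long-run behavior is governed by the autonomous equation on $\mathcal Z_+$:
$$
\dot x=-\frac{m}{\varepsilon+\sqrt v},\qquad \dot m=a(\nabla F(x)-m),\qquad \dot v=b(S(x)-v).\tag{ODE$_\infty$}
$$
Under Assumption 2.1, both equations have unique global solutions for all $a,b>0$ (Section 6.1).

### 3.2. Diagonal Hessians

**Theorem 3.1 (Convergence).** *Let Assumption 2.1 hold and let $b\le 8a$. Then the solution to (ODE) converges to $z^*$ for every $x_0$. So does every solution to (ODE$_\infty$).*

**Theorem 3.2 (Optimality of the constant 8).** *Let Assumption 2.1 hold with $d=1$, and let $b>8a$. There exists $\rho=\rho(a,b)>0$ with the following property. For every $x_0\ne0$, there exists $\varepsilon_0=\varepsilon_0(a,b,\lambda,c,x_0)>0$ such that, if $\varepsilon+\sigma\le\varepsilon_0$, the solution to (ODE) satisfies*
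$$\limsup_{t\to\infty}|x(t)|\ge \rho\lambda/\sqrt c .$$
*The same holds for the solutions to (ODE$_\infty$) issued from a nonempty open set.*

**Origin of the constant.** Informally, $(x,m)$ is a damped oscillator with mass $\varepsilon+\sqrt v$. The mass grows near the turning points, where $x^2$ is large, and shrinks near the minimizer, where the momentum is large. This feeds the oscillation, as in classical parametric resonance [12, §27]. For a fast sinusoidal oscillation, energy is gained at rate $b/8$ and lost at rate $a$. Theorem 3.1 shows that no other scalar motion can sustain itself at a smaller ratio $b/a$.

### 3.3. General Hessians

**Theorem 3.3 (Periodic orbits).** *Let $b>4a$, $\varepsilon>0$ and $\sigma\ge0$. There exist a dimension $d$ and a symmetric positive definite matrix $H$ such that (ODE$_\infty$), with*
$$F(x)=\tfrac12x^THx,\qquad S_i(x)=(Hx)_i^2+\sigma^2,\tag{3.1}$$
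*has a nonconstant periodic solution.*

For $b\le4a$ and $\sigma>0$, every solution converges to the equilibrium, by [1]. The constant 4 is therefore exactly the threshold for the class (3.1).

**Effect of a rotation.** Let $4a<b\le8a$ and take $H$ from Theorem 3.3. With exact gradients or isotropic additive noise, (ODE$_\infty$) has a periodic orbit. If ADAM is run on the same problem in an orthonormal eigenbasis of $H$, every solution converges, by Theorem 3.1.

**Scope.** The proof of Theorem 3.3 gives no explicit bound on $d$ or on the condition number of $H$. We do not claim that the periodic orbit is attracting, or that it is reached from a point $(x_0,0,0)$.

## 4. Discrete-Time System

**Assumption 4.1.**

1. $\nabla f(x,\xi)=A\odot x+B$, where $\xi=(A,B)$ has finite fourth moments, $\mathbb EA_i>0$ and $\mathbb EB_i=\mathbb E(A_iB_i)=0$. The $\xi_n$ are iid copies of $\xi$.
2. The stepsizes are deterministic, with $0<\gamma_n<1/\max(a,b)$, $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.

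Assumption 2.1 then holds with $\lambda_i=\mathbb EA_i$, $c_i=\mathbb EA_i^2$ and $\sigma_i^2=\mathbb EB_i^2$.

**Theorem 4.2.** *Let Assumption 4.1 hold, and let $(z_n)$ be given by (2.1).*

*i) For all $a,b>0$, the sequence $(z_n)$ is almost surely bounded.*

*ii) If $b\le 8a$, then $z_n\to z^*$ almost surely.*

*iii) Let $d=1$, $b>8a$, $x_0\neq0$ and $\varepsilon+\sigma\le\varepsilon_0$, with $\varepsilon_0$ and $\rho$ as in Theorem 3.2. For every $\eta>0$, if $\sum\gamma_n^2$ is small enough, then*
$$\mathbb P\Big(\limsup_n|x_n|\ge\rho\lambda/\sqrt c\Big)\ge1-\eta .$$

## 5. Related Works

The ratio 4 appears in [1] and in the work of Belotto da Silva and Gazeau [3]. It is retained in later extensions to general adaptive schemes [2] and to nonsmooth objectives [15].

The closest work is that of Huffman and Cohen [9], who study the noiseless autonomous equation with denominator $\sqrt{v+\varepsilon'}$. When the partial derivatives of the objective are bounded by $K$, they prove convergence for $b\le4a(1+\varepsilon'/K^2)$. Outside this range, they construct a smooth potential in dimension three which has a periodic solution. Their range shrinks to $b\le 4a$ as $\varepsilon'/K^2\to0$, whereas the range in Theorem 3.1 depends neither on the regularization nor on the initial point. Theorem 3.3 obtains periodic orbits within the class of strongly convex quadratics, at the price of a larger dimension. One of its ingredients, the use of a fast oscillation to raise $v$ without creating momentum, appears in [9]. Their denominator corresponds to $\varepsilon=0$ and $\sigma^2=\varepsilon'$ in our notation, and the proofs of Proposition 6.4 and Theorem 3.3 also cover that case.

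Other known failures of ADAM have different causes. The examples of [14] and [7] keep the averaging parameters fixed as the stepsize vanishes, which biases the mean direction. The cycles on quadratics in [3, 5, 8] are due to a nonvanishing stepsize. Ma, Wu and E [13] observed numerically that training is unstable when, in our notation, $b$ is much larger than $a$. The sensitivity of ADAM to rotations is documented experimentally in [16]. To our knowledge, neither the constant 8 nor the dependence of the threshold on the basis has been identified before.

Several of our tools are classical. Position–momentum cross terms are commonly added to energies, including in [1]. The return argument of Section 6.3 is standard in persistence theory [10]. Section 6.4 uses a Lyapunov–Schmidt reduction [6], and Section 7 is a pathwise form of the ODE method [4].

## 6. Proofs of Section 3

### 6.1. Preliminaries

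Under Assumption 2.1 the coordinates decouple, so we take $d=1$ until the end of Section 6.3. Set $k=a\lambda$, $q=\sqrt c\,x/k$ and $p=-\sqrt c\,m/k^2$, and replace $(v,\varepsilon,\sigma)$ by $(v/k^2,\varepsilon/k,\sigma/k)$. Both equations become
$$\dot q=p/\mu,\qquad \dot p=-q-ap,\qquad \dot v=b(q^2+\sigma^2-v).\tag{6.1}$$
Here $\mu=\varepsilon+\sqrt v$ for (ODE$_\infty$), and $\mu=(1-e^{-at})\big(\varepsilon+\sqrt{v/(1-e^{-bt})}\big)$ for (ODE).

**Existence and uniqueness.** By variation of constants, $p(t)$ is affine in the path $q|_{[0,t]}$, and $\sqrt{v(t)}$ is a Hilbert norm of $(\sqrt{v(0)},\sigma,q|_{[0,t]})$. For (ODE), the quantities $-ap(t)/(1-e^{-at})$ and $v(t)/(1-e^{-bt})$ are averages of $q$ and of $q^2+\sigma^2$ against probability measures on $[0,t]$.

In both cases, $\dot q(t)$ is thus a functional of $q|_{[0,t]}$ which has linear growth and is locally Lipschitz for the uniform norm, uniformly in $t$. Picard iteration gives a unique global solution.

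If $q(0)\neq0$, this argument applies to (ODE) near $t=0$ even when $\varepsilon=0$. Afterwards, $v(t)\ge v(s)e^{-b(t-s)}>0$, so the vector field is smooth and $(q,p)$ solves a linear system. The solution is therefore global, $(q,p)$ never vanishes, and the solution at any fixed time is continuous in $(\varepsilon,\sigma)\in[0,\infty)^2$. The next two lemmas allow $\varepsilon=0$, provided that $v>0$ for $t>0$.

**Lemma 6.1.** *For all $a,b>0$, the solutions to both equations are bounded. If $\sigma=0$, then $\limsup|q|\le q_{\max}:=\frac6a\big(\frac1a+\frac2b\big)$.*

*Proof.* Set $w=\sqrt v$, and choose $t_0>0$ such that $w/2\le\mu\le\varepsilon+2w$ on $[t_0,\infty)$. Consider an interval $(s,t)\subset[t_0,\infty)$ on which $q,p>0$. There, $w>0$ and $q^2\le w^2+2w\dot w/b$, so that
$$\tfrac{d}{dt}q^3\le6p\,(w+2\dot w/b).$$
Since $\dot p\le-ap$, we have $\int_s^tp\le p(s)/a$. An integration by parts gives $\int_s^tp\dot w\le p(s)\sup_{[s,t]}w$. Hence
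$$|q(t)|^3\le|q(s)|^3+aq_{\max}|p(s)|\sup_{[s,t]}w.\tag{6.2}$$
By symmetry, the same holds if $q,p<0$.

On a connected component of $\{t>t_0:qp>0\}$, the function $|p|$ decreases. Such a component therefore starts at $t_0$ or at a zero of $q$. Outside these components, $|q|$ does not increase. Moreover, $|p|+w\le C(1+M)$ on $[t_0,t]$, where $M=\sup_{[t_0,t]}|q|$. By (6.2), $M^3\le C(1+M)^2$, which proves boundedness.

Let $\sigma=0$ and $\bar q=\limsup|q|$. Then $\limsup|p|\le\bar q/a$ and $\limsup w\le\bar q$. If $q$ has arbitrarily large zeros, (6.2) gives $\bar q^3\le q_{\max}\bar q^2$. Otherwise, $q$ is eventually monotone and has a limit $\ell$. Then $p\to-\ell/a$. Since $\dot q=p/\mu$ and $\mu$ is bounded, $\ell=0$. ∎

Define $K=p^2/\mu$ and $E=K+q^2$. Wherever $v>0$,
$$\dot E=-(2a+\dot\mu/\mu)K,\qquad \tfrac d{dt}(qp)=K-q^2-a\,qp.\tag{6.3}$$

**Lemma 6.2.** *Suppose that $v>0$, $\mu\le\bar\mu$ and $\dot\mu/\mu\ge-b$ on $[t-1,t]$. Then $E(t)\le Cv(t)$, where $C$ depends only on $(a,b,\bar\mu)$.*

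*Proof.* All integrals are over $[t-1,t]$. Set $\chi(s)=\sin\pi(t-s)$. By (6.3) and an integration by parts,
$$\int\chi^2K=\int\chi^2q^2+\int(a\chi-2\dot\chi)\chi\,qp .$$
Since $|qp|\le\sqrt{\bar\mu K}\,|q|$, Young's inequality yields $\int\chi^2E\le C\int q^2$. As $\dot E\le bE$, we have $E\ge e^{-b}E(t)$ on the interval. Finally, $v(t)\ge be^{-b}\int q^2$. ∎

### 6.2. Proof of Theorem 3.1

Consider (ODE$_\infty$), with primes denoting derivatives in $v$. For $v>0$, set
$$\phi=\mu^{1/4},\qquad u=q^2+\sigma^2-v,\qquad P=(a+b)\mu\phi',\qquad Q=-b\mu\phi''.$$
Define
$$L_0=\phi E+b\phi'u\,qp,\qquad L=L_0+\tfrac b4Pu^2+\tfrac b6Qu^3 .$$
We also write $h=v\mu'/\mu=\sqrt v/(2\mu)$, which belongs to $(0,\frac12)$.

**Lemma 6.3 (Lyapunov function).** *Along (ODE$_\infty$), wherever $v>0$,*
$$\dot L\le-2\phi K\Big(a-\frac{bh}4\Big(1-\frac{\sigma^2}v\Big)\Big).$$

*Proof.* We have $\dot v=bu$ and $\dot u=2qp/\mu-bu$. Hence
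$$\dot\phi=b\phi'u,\qquad \ddot\phi=b\phi'(2qp/\mu-bu)+b^2\phi''u^2,\qquad L_0=\phi E+\dot\phi\,qp .$$
Using (6.3) and $\dot\mu/\mu=4\dot\phi/\phi$,
$$
\begin{aligned}
\dot L_0&=-2a\phi K-2\dot\phi K+qp\,(\ddot\phi-a\dot\phi)\\
&=-2K\big(a\phi-b\phi'(v-\sigma^2)\big)-b\,qp\,\big((a+b)\phi'u-b\phi''u^2\big).
\end{aligned}\tag{6.4}
$$
Since $qp=\mu(\dot u+bu)/2$, the last term equals $-\frac b2(Pu+Qu^2)(\dot u+bu)$. The terms containing $\dot u$ cancel in $\dot L$, and we obtain
$$\dot L=-2K\big(a\phi-b\phi'(v-\sigma^2)\big)-\tfrac{b^2}2u^2R,\qquad R=P+\Big(Q-\frac{P'}2\Big)u-\frac{Q'}3u^2 .$$
As $v\phi'=h\phi/4$, it remains to show that $R\ge0$.

Set $J=\mu\phi'=\phi/(8\sqrt v)$ and $\kappa=\frac34+\frac{5h}8\le\frac{17}{16}$. From $vh'=h(\frac12-h)$, we get
$$vJ'=-\Big(\frac12-\frac h4\Big)J,\qquad vQ=b\Big(\frac12+\frac{3h}4\Big)J,\qquad -v^2Q'=b\Big(\kappa+\frac{9h^2}{16}\Big)J .$$
With $\eta=u/v\ge-1$, this gives
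$$\frac RJ=a\Big(1+\Big(\frac14-\frac h8\Big)\eta\Big)+b\Big(1+\kappa\eta+\Big(\frac\kappa3+\frac{3h^2}{16}\Big)\eta^2\Big).$$
Since $\eta+\eta^2/3\ge-3/4$, we conclude that $R/J\ge\frac{3a}4+\frac{13b}{64}>0$. ∎

The function $L$ is singular at $v=0$. We therefore apply it to solutions defined on the whole real line, where Lemma 6.2 controls the singularity.

**Proposition 6.4.** *If $b\le8a$, the only bounded solution to (ODE$_\infty$) defined on $\mathbb R$ is the constant $z^*$.*

*Proof.* Such a solution satisfies
$$v(t)=b\int_{-\infty}^te^{-b(t-s)}(q(s)^2+\sigma^2)\,ds\ge\sigma^2 .$$
If $(q,p)$ vanishes once, it vanishes identically by linearity, and the solution is $z^*$. Suppose that this is not the case. Then neither $q$ nor $p$ vanishes on an interval. In particular $v>0$, and $L$ is strictly decreasing by Lemma 6.3.

As $\dot\mu/\mu=h\dot v/v\ge-b/2$, Lemma 6.2 gives $E\le Cv$, and hence $|u|\le Cv$, on the closure $\Gamma$ of the orbit. Thus $v$ can vanish on $\Gamma$ only at $z^*$, and only if $\sigma=0$. In that case, $\phi'=O(v^{-1/2})$ and $\phi''=O(v^{-3/2})$ give $L=O(v)$ on $\Gamma$. In all cases, $L$ is continuous on $\Gamma$, with $L(z^*)=0$.

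Through each $\alpha$- or $\omega$-limit point passes a solution defined on $\mathbb R$ and contained in $\Gamma$, along which $L$ is constant. By the first paragraph, that solution is $z^*$. Hence $L\to0$ as $t\to\pm\infty$, which contradicts its strict monotonicity. ∎

**End of the proof of Theorem 3.1.** Let $z$ solve either equation, and let $t_j\to\infty$. By Lemma 6.1, $z$ is bounded, and it is Lipschitz on $[1,\infty)$. A subsequence of $z(t_j+\cdot)$ therefore converges locally uniformly to a bounded solution to (ODE$_\infty$) on $\mathbb R$. By Proposition 6.4, $z(t_j)\to z^*$ along this subsequence. ∎

### 6.3. Proof of Theorem 3.2

We first take $\varepsilon=\sigma=0$ and work in $\mathcal X=\{(q,p)\ne0,\ v>0\}$. For both equations, $\mu=\vartheta(t)\sqrt v$ with $\vartheta\to1$ and $\dot\vartheta\to0$.

**Lemma 6.5.** *Let $b>8a$ and $\varepsilon=\sigma=0$. There exists a compact set $\mathcal K\subset\{q\neq0,\ v>0\}$, depending only on $(a,b)$, which every solution in $\mathcal X$ to either equation visits at arbitrarily large times.*

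*Proof.* Let $v_*\in(0,1]$, and suppose that $v\le v_*$ for all large $t$. For large $t$, Lemma 6.2 applies with $\bar\mu=2$, so that $E+|u|\le Cv$. This constant and the implied constants below depend only on $(a,b)$.

Take $\phi=v^{1/8}$ in the definition of $L_0$, and set $\nu=b/8-a>0$. Identity (6.4) holds with the additional term $-\phi K\dot\vartheta/\vartheta$. It reads
$$\dot L_0=(2\nu-\dot\vartheta/\vartheta)\phi K+O(\phi|qp|).$$
By (6.3), the function $L_1=L_0-\nu\phi\,qp$ satisfies
$$L_1=\phi E+O(\phi|qp|),\qquad \dot L_1=\nu\phi E-\phi K\dot\vartheta/\vartheta+O(\phi|qp|).$$
Now $|qp|\le\sqrt\mu\,E/2\le v_*^{1/4}E$. Fix $v_*=v_*(a,b)$ small enough. Then, for large $t$, we have $0<L_1\le2\phi E$ and $\dot L_1\ge\nu L_1/4$. This contradicts the boundedness of $\phi E$.

Hence $v>v_*$ at arbitrarily large times. There are also arbitrarily large times at which both $v\ge v_*$ and $q^2\ge v_*/2$. Indeed, we would otherwise eventually have $\dot v\le-bv_*/2$ whenever $v\ge v_*$, which forces $v\le v_*$ for all large $t$. By Lemma 6.1, we may take
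$$\mathcal K=\{v_*/2\le q^2\le4q_{\max}^2,\quad |p|\le2q_{\max}/a,\quad v_*\le v\le4q_{\max}^2\}.\qquad∎$$

**End of the proof of Theorem 3.2.** Choose $r>0$ such that $v>0$ and $|q|\ge\sqrt{v_*}/2$ on the closed $2r$-neighborhood $\mathcal N$ of $\mathcal K$. Under the autonomous flow with $\varepsilon=\sigma=0$, each point of $\mathcal N$ reaches $\mathcal K$ at some time $t\geq1$.

As $(\varepsilon,\sigma,t)\to(0,0,\infty)$, both vector fields converge to the smooth field of that flow, uniformly on compact subsets of $\mathcal X$. By continuous dependence and a finite covering of $\mathcal N$, there exist $\varepsilon_1,T_0,T>0$ with the following property.

**(R)** If $\varepsilon+\sigma\le\varepsilon_1$, any solution to either equation which starts in $\mathcal N$ at a time $s\ge T_0$ is within distance $r$ of $\mathcal K$ at some time in $[s+1,s+T]$.

By induction, such a solution visits $\mathcal N$ at arbitrarily large times. This proves the statement on (ODE$_\infty$), with $\rho=a\sqrt{v_*}/2$.

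Let $x_0\ne0$. By Lemma 6.5, the solution to (ODE) with $\varepsilon=\sigma=0$ lies in $\mathcal K$ at some time $s_0\ge T_0$. By continuity in $(\varepsilon,\sigma)$, the solution is within distance $r$ of $\mathcal K$ at time $s_0$ whenever $\varepsilon+\sigma$ is small enough. Property (R) concludes the proof. ∎

### 6.4. Proof of Theorem 3.3

We look for a fast periodic motion in which each coordinate of $m$ follows its own waveform. A symmetric Hessian can exchange energy between coordinates, but only at equal frequencies. We first find waveforms whose total energy gain is positive at each of their frequencies. We then construct $H$.

#### 6.4.1. Waveforms with a positive gain

For a nonconstant real function $y$ in the Sobolev space $H^2(\mathbb T)$, let $W_y$ be the zero-mean primitive of $y'^2/\langle y'^2\rangle-1$. For $n\ge1$, set
$$\Gamma_n(y)=n\operatorname{Im}\big(\overline{\hat y(n)}\,\widehat{yW_y}(n)\big),\qquad \pi_n(y)=\tfrac b2\Gamma_n(y)-a|\hat y(n)|^2 .$$
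Then $\pi_n(ty)=t^2\pi_n(y)$ and $\pi_{nN}(y(N\cdot))=\pi_n(y)$. Moreover, $\pi_n(y)=0$ if $\hat y(n)=0$. For $y=\sin n\tau$, one finds $\Gamma_n(y)=1/16$ and $\pi_n(y)=(b-8a)/32$.

**Proposition 6.6.** *Let $b>4a$. There exist a finite nonempty set $\Omega$ of positive integers and nonzero real trigonometric polynomials $y_1,\dots,y_J$, with frequencies in $\pm\Omega$, such that $\sum_j\pi_n(y_j)>0$ for every $n\in\Omega$.*

*Proof.* We fix two trigonometric polynomials. The first one, $\zeta$, has only odd frequencies and satisfies
$$\langle\zeta'^2\rangle=1,\qquad\langle\zeta'^4\rangle\le 6/5 .$$
One may take for $\zeta'$ a normalized Fejér mean of $\operatorname{sign}(\cos\tau)$ of large order. The second one is $\chi=\Lambda\cos^{2l}\tau$. We choose $l$, and then $\Lambda$, so large that $I=\cos^2\tau+\chi^2/2$ satisfies
$$\langle I\sin^2\tau\rangle/\langle I\rangle<\tfrac12-\tfrac{2a}b.\tag{6.5}$$
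Let $n_0\ge3$ bound the degrees of $\zeta$ and $\chi$. For a large integer $N$, set
$$
\begin{aligned}
\mathcal I&=\{(1,0)\}\cup\{(n,k):2\le n\le n_0,\ |k|\le n_0,\ n+k\text{ odd}\},\\
\Omega_N&=\{1\}\cup\{nN+k:(n,k)\in\mathcal I\}.
\end{aligned}
$$

Suppose that the conclusion fails for every $\Omega_N$. Consider the convex cone generated by the vectors $(\pi_\omega(y))_{\omega\in\Omega_N}$, where $y\neq0$ has frequencies in $\pm\Omega_N$. It does not meet the open positive orthant. By separation, there are weights $w^N\ge0$ with maximum 1 such that, for all these $y$,
$$\sum_{\omega\in\Omega_N}w^N(\omega)\,\pi_\omega(y)\le0.\tag{6.6}$$
Along a subsequence, $w^N(1)\to w_0$ and $w^N(nN+k)\to n\psi_{n,k}$. These limits are nonnegative and not all zero. We show in three steps that they all vanish.

*i) Proof that $w_0=0$.* Take $y=\sin\tau+\frac1{3N}\chi(\tau)\sin3N\tau$. Up to a uniform error $O(1/N)$, the function $y'^2$ is the sum of $I$ and of boundedly many harmonics, with bounded coefficients and frequencies at least $N$. Thus $W_y=W_0+O(1/N)$ uniformly, where $W_0$ is the zero-mean primitive of $I/\langle I\rangle-1$. Consequently,
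$$yW_y=W_0\sin\tau+O(1/N).$$
For $\omega\in\Omega_N\setminus\{1\}$, both $\hat y(\omega)$ and $\widehat{yW_y}(\omega)$ are $O(1/N)$, so $\pi_\omega(y)=O(1/N)$. On the other hand,
$$\Gamma_1(y)\to\tfrac12\langle W_0\sin\tau\cos\tau\rangle=-\tfrac14\langle W_0'\sin^2\tau\rangle .$$
Therefore,
$$\pi_1(y)\to\frac b{16}-\frac a4-\frac b8\frac{\langle I\sin^2\tau\rangle}{\langle I\rangle}.$$
This limit is positive by (6.5), so (6.6) gives $w_0=0$.

*ii) Proof that $\psi_{n,k}=n\psi_{1,0}$.* Let $(n,k)$ and $(n+1,k')$ belong to $\mathcal I$, with $|k'-k|=1$. Set $\omega=nN+k$ and $\omega'=(n+1)N+k'$, so that $\omega'=N+\omega\pm1$. For a fixed $R\in\mathbb R$, take
$$Y=2\cos N\tau+2\cos\omega\tau+2\cos\omega'\tau,\qquad y=Y+2R\cos\tau .$$
The quantity $s=\langle Y'^2\rangle$ is equivalent to a positive multiple of $N^2$. The nonzero frequencies of $Y'^2$ have modulus at least $N/2$. Hence $W_Y=O(1/N)$, and $|\pi_\nu(Y)|\le C$ for all $\nu$, with $C$ independent of $N$ and $R$.

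The function $y'^2-Y'^2=-4RY'\sin\tau+4R^2\sin^2\tau$ has a bounded mean, and its centered version has a bounded primitive. Thus $W_y=W_Y+O(N^{-2})$, and
$$yW_y=YW_Y+2RW_Y\cos\tau+O(N^{-2}).$$
It follows that $\pi_1(y)=O(1)$. Since $\hat W_Y(j)=\widehat{Y'^2}(j)/(ijs)$ for $j\ne0$, we also obtain, for $\nu\in\{N,\omega,\omega'\}$,
$$\pi_\nu(y)=\pi_\nu(Y)-\frac{bR}{2s}D_\nu+O(1/N),\qquad D_\nu=\hat Y(\nu)\big(\widehat{Y'^2}(\nu-1)+\widehat{Y'^2}(\nu+1)\big).$$

We evaluate $D_\nu$ from the formula $\widehat{Y'^2}(j)=-\sum_{j_1+j_2=j}j_1j_2\hat Y(j_1)\hat Y(j_2)$. For large $N$, there are three cases.

- If $n=1$, then $\omega=N$ and $(D_N,D_{\omega'})=(8N\omega',-4N^2)$.
- If $n\ge3$, or if $n=2$ and $|k|\neq1$, then $(D_N,D_\omega,D_{\omega'})=(2\omega\omega',2N\omega',-2N\omega)$.
- If $n=2$ and $|k|=1$, the relation $\omega=2N\pm1$ adds $(2N\omega,-N^2,0)$ to the previous vector.

Let $N\to\infty$ in (6.6), and use $w_0=0$. In the first two cases, we get
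$$R\,C_n\,(\psi_{n+1,k'}-\psi_{n,k}-\psi_{1,0})\le C,$$
where $C_n>0$ and $C$ do not depend on $R$. As $R$ is an arbitrary real number,
$$\psi_{n+1,k'}=\psi_{n,k}+\psi_{1,0}.\tag{6.7}$$
In the third case, the additional term in the limit is a multiple of $\psi_{2,k}-2\psi_{1,0}$, which is zero by the first case. So (6.7) always holds.

The edges $(n,k)\sim(n+1,k\pm1)$ make $\mathcal I$ a connected graph, on which $\psi_{n,k}-n\psi_{1,0}$ is constant by (6.7). This constant is zero.

*iii) Proof that $\psi_{1,0}=0$.* Taking $y=\zeta(N\cdot)$ in (6.6) gives $\psi_{1,0}\sum_{n\ge1}n^2\pi_n(\zeta)\le0$. By Parseval's identity,
$$2\sum_{n\geq1}n^2\pi_n(\zeta)=\tfrac b2\langle\zeta''(\zeta W_\zeta)'\rangle-a.$$
Integrations by parts give
$$\langle\zeta''\zeta'W_\zeta\rangle=\tfrac12-\tfrac12\langle\zeta'^4\rangle,\qquad\langle\zeta''\zeta W_\zeta'\rangle=1-\tfrac13\langle\zeta'^4\rangle .$$
Therefore,
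$$2\sum_{n\ge1}n^2\pi_n(\zeta)=\frac{3b}4-\frac{5b}{12}\langle\zeta'^4\rangle-a\ge\frac b4-a>0 .$$
Hence $\psi_{1,0}=0$. All the limiting weights vanish, which is a contradiction. ∎

#### 6.4.2. Exact balance

We now take $\varepsilon$ and $\sigma$ into account. With $s_y=\langle y'^2\rangle$, define
$$\mu_y=\varepsilon+\sqrt{\sigma^2+s_y},\qquad h_y=\frac{s_y}{2\mu_y\sqrt{\sigma^2+s_y}},\qquad \Pi_n(y)=\frac{bh_y\Gamma_n(y)-a|\hat y(n)|^2}{\mu_y}.$$
As $t\to\infty$, we have $\Pi_n(t\sqrt{s_y}\,y)/t\to\pi_n(y)$. After rescaling the polynomials of Proposition 6.6, we may thus assume that $\sum_j\Pi_n(y_j)>0$ for all $n\in\Omega$.

This surplus will be absorbed by small sinusoids. Set $\ell_n(t)=-\Pi_n(t\sin n\tau)$. The function $\ell_n(t)/t^2$ extends smoothly to $[0,\infty)$, with value $a/(4(\varepsilon+\sigma))$ at zero. Thus $\ell_n'>0$ on some interval $(0,t_1)$. For a large integer $N_1$ and each $n\in\Omega$, there exists $\theta_n^*\in(0,t_1)$ such that
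$$N_1\ell_n(\theta_n^*)=\sum_j\Pi_n(y_j).$$

Set $D=J+N_1|\Omega|$. For $\theta\in\mathbb R^\Omega$ near $\theta^*$, let $Y^\theta:\mathbb T\to\mathbb R^D$ have as components $y_1,\dots,y_J$ and $N_1$ copies of each $\theta_n\sin n\tau$. The map
$$\Theta(\theta)=\Big(\sum_{i=1}^D\Pi_n(Y_i^\theta)\Big)_{n\in\Omega}$$
vanishes at $\theta^*$, where its Jacobian matrix is diagonal and invertible.

#### 6.4.3. Construction of the Hessian

Let $Y\in H^2(\mathbb T,\mathbb R^D)$ be close to $Y^{\theta^*}$, and let $\delta\in\mathbb R$ be close to zero. Set $g=Y'+a\delta Y$. Define $v$ by
$$\hat v_j(0)=\sigma^2+\langle g_j^2\rangle,\qquad \hat v_j(n)=\frac{b\delta}{b\delta+in}\widehat{g_j^2}(n)\quad(n\neq0),$$
so that $v_j'=b\delta(g_j^2+\sigma^2-v_j)$. Set $U=Y/(\varepsilon+\sqrt v)$.

At $\delta=0$, the function $v$ is a positive constant vector, and $U=M^{-1}Y$ with $M=\operatorname{diag}(\mu_{Y_j})$. Since $H^1(\mathbb T)$ is a Banach algebra, $(Y,\delta)\mapsto U\in H^1$ is smooth. Using $\langle Y_jY_j'\rangle=0$, we find $v_j=\sigma^2+s_{Y_j}(1+b\delta W_{Y_j})+O(\delta^2)$, and hence
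$$U_j=\mu_{Y_j}^{-1}\big(Y_j-b\delta h_{Y_j}Y_jW_{Y_j}\big)+O(\delta^2).$$
For $n\in\Omega$, write $U_n=\hat U(n)$ and $Z_n=-\widehat{g'}(n)=(n^2-ia\delta n)\hat Y(n)$. With $*$ denoting the conjugate transpose, the last expansion gives
$$\operatorname{Im}(Z_n^*U_n)=-n\delta\sum_{j=1}^D\Pi_n(Y_j)+O(\delta^2).\tag{6.8}$$

Near the base point $(Y^{\theta^*},0)$, we have $\operatorname{Re}(Z_n^*U_n)>0$. Set $\kappa=(\varepsilon+\sigma)/2$ and, as in the BFGS update,
$$G_n=\frac{Z_nZ_n^*}{\operatorname{Re}(Z_n^*U_n)}+\kappa\Big(I_D-\frac{U_nU_n^*}{\|U_n\|^2}\Big)\qquad(n\in\Omega).$$
This matrix is Hermitian positive definite and smooth in $(Y,\delta)$. It satisfies $G_nU_n=Z_n$ as soon as $\operatorname{Im}(Z_n^*U_n)=0$.

Choose an integer $P>2\max\Omega$ such that $(P-\max\Omega)^2>\|G_nM^{-1}\|$ at the base point, for all $n\in\Omega$. Extend $(G_n)$ to a $P$-periodic sequence on $\mathbb Z$ by setting $G_{-n}=\overline{G_n}$, and $G_n=\kappa I_D$ on the remaining residue classes. Let $\mathcal G$ be the Fourier multiplier with symbol $(G_n)$. It preserves real functions. We now solve the equation
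$$g'+\mathcal GU=0.\tag{6.9}$$

Write $Y=Y^\theta+Y^\perp$, where $Y^\perp$ has no frequency in $\pm\Omega$. First project (6.9) onto the frequencies outside $\pm\Omega$. At $\delta=0$, the projected equation is
$$(Y^\perp)''+\mathcal GM^{-1}Y^\perp=0,$$
and $Y^\perp=0$ is a solution for every $\theta$. At the base point, the derivative with respect to $Y^\perp$ has symbol $-n^2I_D+G_nM^{-1}$.

This symbol is invertible for every $n\notin\pm\Omega$. If $n$ is congruent to an element of $\pm\Omega$, this follows from the choice of $P$. Otherwise, $G_nM^{-1}$ has its eigenvalues in $(0,\frac12]$. The inverse of the symbol is $O(n^{-2})$ at infinity, so the derivative is an isomorphism between the corresponding subspaces of $H^2$ and $L^2$. The implicit function theorem gives a smooth solution $Y^\perp(\theta,\delta)$, with $Y^\perp(\theta,0)=0$.

It remains to solve $\operatorname{Im}(Z_n^*U_n)=0$ for $n\in\Omega$. By (6.8), the map
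$$(\theta,\delta)\mapsto\big(-\operatorname{Im}(Z_n^*U_n)/(n\delta)\big)_{n\in\Omega}$$
extends smoothly to $\delta=0$, where it equals $\Theta(\theta)$. A second application of the implicit function theorem gives a zero $\theta(\delta)$ near $\theta^*$. Thus (6.9) has a nonconstant solution for every small $\delta>0$. Fix one.

**End of the proof of Theorem 3.3.** By periodicity, $G_n=\sum_{r\in\mathbb Z/P\mathbb Z}C_re^{2\pi inr/P}$. The matrices $C_r$ are real because $G_{-n}=\overline{G_n}$, and $C_r^T=C_{-r}$ because each $G_n$ is Hermitian. Moreover,
$$(\mathcal GU)(\tau)=\sum_rC_r\,U(\tau+2\pi r/P).$$
The block circulant matrix $G=(C_{r'-r})_{r,r'}$, of size $d=PD$, is real and symmetric. It is unitarily equivalent to $\operatorname{diag}(G_0,\dots,G_{P-1})$, hence positive definite.

Let $\mathbf Y,\mathbf g,\mathbf v,\mathbf U$ be obtained by stacking the translates of $Y,g,v,U$ by $2\pi r/P$, for $0\le r<P$. By (6.9), $\mathbf g'=-G\mathbf U$. Set
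$$H=\frac G{a\delta^2},\qquad x(t)=H^{-1}\mathbf g(t/\delta),\qquad m(t)=a\delta\,\mathbf Y(t/\delta),\qquad v(t)=\mathbf v(t/\delta).$$
Then
$$\dot x=-a\delta\mathbf U=-\frac m{\varepsilon+\sqrt v},\qquad \dot m=a\mathbf Y'=a(Hx-m),\qquad\dot v=b(S(x)-v).$$
This is a nonconstant periodic solution to (ODE$_\infty$). ∎

## 7. Proofs of Section 4

### 7.1. Preliminaries

The coordinates decouple, so we again take $d=1$. Set $\tau_n=\gamma_1+\dots+\gamma_n$, and let $\mathsf z$ be the piecewise linear function with $\mathsf z(\tau_n)=z_n$. For $Y\in\{A,B,A^2,AB,B^2\}$, define
$$M_n^Y=\sum_{k\le n}\gamma_k(Y_k-\mathbb EY),\qquad \Delta_n=\sup_{k>n}\gamma_k+\max_Y\sup_{l\ge k\ge n}|M_l^Y-M_k^Y| .$$
These martingales are bounded in $L^2$, so $\Delta_n\to0$ almost surely. By Doob's inequality,
$$\mathbb E\Delta_0^2\le C\sum_n\gamma_n^2.\tag{7.1}$$

The remaining arguments are deterministic. A *run* means a choice of the stepsizes and of the values of $(\xi_n)$. By definition of $\Delta_k$,
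$$\sum_{k<n\le l}\gamma_n(1+A_n^2+B_n^2)\le C(\tau_l-\tau_k+\Delta_k).\tag{7.2}$$

**Lemma 7.1.** *Consider a sequence of runs and indices $n_j$ such that $z_{n_j}$ is bounded and $\tau_{n_j}\to s\in[0,\infty]$. Assume one of the following conditions:*

*(a) $s=\infty$ and $\Delta_{n_j}\to0$;*

*(b) $\Delta_0\to0$, and either $s>0$ or $n_j\equiv0$.*

*Then a subsequence of $\mathsf z(\tau_{n_j}+\cdot)$ converges locally uniformly on $[0,\infty)$. The limit is a solution to (ODE) started at time $s$ if $s<\infty$, and to (ODE$_\infty$) if $s=\infty$.*

*Proof.* Consider the time window $[\tau_{n_j},\tau_{n_j}+T]$. If $s>0$, then $r_n\ge1-e^{-a\tau_n}$ is bounded away from zero, so $|x_n-x_{n-1}|\le C\gamma_n|m_n|$. Grönwall's lemma and (7.2) bound $(x_n,m_n)$ on the window.

If $n_j=0$, the weights of the $k$-th sample in $m_n/r_n$ and in $v_n/\bar r_n$ are both comparable to $\gamma_k/\tau_n$, with constants depending on $T$. By Jensen's inequality, $(m_n/r_n)^2\le Cv_n/\bar r_n$, so $|x_n-x_{n-1}|\le C\gamma_n$.

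In both cases, the $x$-components are bounded and uniformly Lipschitz. By (7.2), the other two components are bounded and equicontinuous. We extract a uniformly convergent subsequence.

On $[0,T]$, the measures $\sum_{n>n_j}\gamma_nY_n\delta_{\tau_n-\tau_{n_j}}$ have bounded total variation, by (7.2). Their distribution functions converge uniformly to $t\,\mathbb EY$. Summing the first two lines of (2.1) and passing to the limit, we obtain
$$\dot m=a(\lambda x-m),\qquad \dot v=b(cx^2+\sigma^2-v).$$
Finally, $r_n-(1-e^{-a\tau_n})$ and $\bar r_n-(1-e^{-b\tau_n})$ tend to zero uniformly on the window. This gives the equation for $x$ at all positive times. A diagonal extraction in $T$ ends the proof. ∎

### 7.2. Proof of Theorem 4.2

*i)* Fix a run with $\Delta_n\to0$. Expand the two moving averages and apply (7.2) on successive time intervals of length one. We obtain
$$|m_n|+\sqrt{v_n}\le C\Big(1+\max_{k<n}|x_k|\Big),\tag{7.3}$$
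where $C$ depends on the run. It suffices to bound $(x_n)$.

Suppose that $(x_n)$ is unbounded. There are indices $N_j\to\infty$ such that $R_j=|x_{N_j}|>\max_{k<N_j}|x_k|$ and $R_j\to\infty$. Up to extraction and symmetry, $x_{N_j}>0$.

Consider the variables $(x/R_j,\,m/R_j,\,v/R_j^2)$, with time shifted by $\tau_{N_j}$. By (7.3), they are bounded at negative times, and the first one is uniformly Lipschitz. The compactness argument of Lemma 7.1 applies, with $B$ replaced by $B/R_j$. It gives a bounded continuous limit $(\bar x,\bar m,\bar v)$ on $(-\infty,0]$ such that
$$\bar x(0)=1,\qquad\dot{\bar m}=a(\lambda\bar x-\bar m),\qquad\dot{\bar v}=b(c\bar x^2-\bar v),\qquad\bar v\ge0 .$$

Near a time at which $\bar x\ne0$, we have $\bar v>0$. The speed of $x/R_j$ there is $O(1/R_j)$. Thus $\bar x$ is locally constant on $\{\bar x\neq0\}$, and $\bar x\equiv1$ by continuity. Since $\bar m$ is bounded, $\bar m\equiv\lambda$. Hence $m_{N_j}>0$ for large $j$, which gives $x_{N_j-1}>x_{N_j}=R_j$. This contradicts the choice of $N_j$.

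*ii)* By i), Lemma 7.1(a) and a diagonal extraction, every cluster point of $(z_n)$ lies on a bounded solution to (ODE$_\infty$) defined on $\mathbb R$. By Proposition 6.4, it equals $z^*$.

*iii)* We use the normalized variables and the notation of Section 6.3. There exists a deterministic $\Delta_*>0$ such that every run with $\Delta_0\le\Delta_*$ has the following two properties.

- Some iterate $z_n$ with $\tau_n\ge T_0$ belongs to $\mathcal N$.
- Each such iterate is followed by another iterate $z_{n'}\in\mathcal N$ with $\tau_{n'}\ge\tau_n+1$.

Indeed, suppose that one of them fails along a sequence of runs with $\Delta_0\to0$, and apply Lemma 7.1(b). In the first case, the limit is the solution to (ODE), which is within distance $r$ of $\mathcal K$ at time $s_0$. In the second case, the limit comes within distance $r$ of $\mathcal K$ by (R). Since $\mathcal N$ is the $2r$-neighborhood of $\mathcal K$, both cases are contradictory.

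On the event $\{\Delta_0\le\Delta_*\}$, the iterates therefore visit $\mathcal N$ infinitely often, so $\limsup|x_n|\ge\rho\lambda/\sqrt c$. By (7.1), this event has probability at least $1-C\Delta_*^{-2}\sum\gamma_n^2$. ∎
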